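# Variable Screening for Matrix Games and Stochastic Optimization in Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative weights solve matrix games and $\ell_1$-constrained learning problems at optimal rates. They store one number per variable, although an $\varepsilon$-solution involves only about $\varepsilon^{-2}$ variables. Replacing them by a generic no-regret method cannot bring the memory below the square root of the dimension. In this paper we reduce the dependence on the dimension to a polylogarithmic one, by screening variables with an online dual certificate that is never stored. We solve $m\times n$ zero-sum games in time $\tilde O((m+n)/\varepsilon^2)$ and space $\tilde O(1/\varepsilon^2)$, which match the query complexity and the size of the answer. We also determine, up to logarithms, the memory–sample trade-off of one-pass convex learning over the $\ell_1$-ball in $\mathbb R^n$. With $B\le n$ bits, $n/(B\varepsilon^2)$ samples are necessary and sufficient, down to the smallest memory in which the task is possible. No model or eigenvalue condition is imposed on the data.

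## 1 Introduction

### 1.1 Background

The multiplicative weights method is a basic tool in game theory, optimization and statistics. We study the memory needed for two of its main applications. The first is the matrix game
$$\min_{\beta\in\Sigma_n}\max_{\alpha\in\Sigma_m}\ \alpha^\top A\beta,\qquad A\in[-1,1]^{m\times n},\tag{1}$$
where $\Sigma_n$ is the probability simplex. The matrix is read-only and is accessed one entry at a time. A pair $(\alpha,\beta)$ is an *$\varepsilon$-solution* if
$$\mathrm{Gap}(\alpha,\beta):=\max_i(A\beta)_i-\min_j(A^\top\alpha)_j\le\varepsilon .$$

The second is the stochastic problem
$$\min_{\beta\in\mathbb R^n,\ \|\beta\|_1\le1}F(\beta),\tag{2}$$
where $F$ is known only through independent samples $\xi$ from a distribution $\Lambda$. We make two assumptions on the $\ell_1$-ball.

- **(H.1)** $F$ is convex and differentiable, and $F(\beta')\le F(\beta)+\langle\nabla F(\beta),\beta'-\beta\rangle+\frac L2\|\beta'-\beta\|_1^2$.
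- **(H.2)** A known map $g$ satisfies $\mathbb E\,g(\beta;\xi)=\nabla F(\beta)$ and $\|g(\beta;\xi)\|_\infty\le1$.

The main example is $F(\beta)=\mathbb E f(x^\top\beta;y)$ with $\xi=(x,y)\in[-1,1]^n\times[-1,1]$. It covers the LASSO, logistic regression and, after smoothing, the absolute and hinge losses. Throughout, $m,n\ge2$ and $0<\varepsilon\le1/2$. The notation $\tilde O$ hides powers of the logarithm of the dimension over $\varepsilon$.

**One-pass methods.** A method with $B$ bits and $N$ samples has states $\sigma_0,\dots,\sigma_N\in\{0,1\}^B$. The state $\sigma_0$ is independent of the data. The state $\sigma_i$ is drawn from a law depending only on $i$, $\sigma_{i-1}$ and $\xi_i$. The output $\hat\beta$ is a point of the $\ell_1$-ball determined by $\sigma_N$.

#### 1.1.1 Memory reduction for multiplicative weights

Grigoriadis and Khachiyan (1995) solve (1) in time $\tilde O((m+n)/\varepsilon^2)$ while storing $m+n$ weights. One may instead store the sampled indices and recompute each weight when it is needed, as in the streaming algorithms of Clarkson et al. (2012). The space then drops to $\tilde O(1/\varepsilon^2)$, but the time rises to $\tilde O((m+n)/\varepsilon^4)$.

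For (2), mirror descent uses $\tilde O(1/\varepsilon^2)$ samples and memory linear in $n$ (Nemirovski et al., 2009). With $B$ bits, $\Omega(n/(B\varepsilon^2))$ samples are necessary already for linear $F$ (Shamir, 2014; Acharya et al., 2019). For linear $F$ this is attained up to logarithms by examining the variables in blocks. For nonlinear $F$ the gradient moves, and repeating the scan at every conditional gradient step costs $\tilde O(Ln/(B\varepsilon^3))$ samples. Other guarantees rest on a sparse linear model. Steinhardt and Duchi (2015) assume identity covariance, and Murata and Suzuki (2018), who limit the number of attributes read, assume restricted strong convexity.

Srinivas et al. (2022) and Peng and Zhang (2023) initiated the study of prediction with $n$ experts in small memory. In (1) and (2) the losses depend on earlier plays, so the relevant adversary is adaptive. In that case Peng and Rubinstein (2023) obtain average regret $\varepsilon$ after $\tilde O(n/(B\varepsilon^2))$ rounds, provided $B\gtrsim\sqrt n/\varepsilon$. Two copies of their method playing each other solve (1) in time $\tilde O((m+n)/\varepsilon^2)$ and space $\tilde O(\sqrt{m+n}/\varepsilon)$, when $m,n\ge\varepsilon^{-2}$. They also prove that about $\sqrt n$ bits are necessary for vanishing regret. In their Section 1.2 they raise the question of small-space algorithms for the applications to games, learning and optimization. To our knowledge, it has remained open whether those applications can keep their optimal rates below the $\sqrt n$ barrier.

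### 1.2 Our contributions

We settle this question for (1) and (2), up to logarithmic factors. The starting point is the online screening of Liang and Poon (2021), in which gradients from past iterates are accumulated into a dual certificate that decides which variables may be dropped.

1. We give a screening rule that keeps no information about a screened variable. All $n$ variables are re-examined after every round. Yet the total work per variable is, up to logarithms, that of one accurate evaluation of its certificate (Theorem 3.2).
2. We solve (1) in time $\tilde O((m+n)/\varepsilon^2)$ and space $\tilde O(1/\varepsilon^2)$ (Theorem 4.1).
3. We solve (2) in one pass with $\tilde O((1+n/B)/\varepsilon^2)$ samples, once $B$ exceeds $L/\varepsilon$ by a polylogarithmic factor (Theorem 4.3). For non-smooth Lipschitz losses the threshold is $1/\varepsilon^2$.

Propositions 4.2 and 4.5 give matching lower bounds. Their proofs adapt known arguments, and our main contribution is the algorithms.

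**Remark 1.1.** The lower bound of Peng and Rubinstein does not apply here, because in their model a loss vector is gone once its round ends. In (1) and (2), a short record of the iterates allows any past loss to be sampled again. The difficulty is to do so rarely enough that the optimal rate survives.

**Paper organization.** Section 2 recalls screening and multiplicative weights on a changing set of variables. Section 3 presents the screening rule and its guarantee. Section 4 applies it to (1) and (2). The proofs are in the appendix.

## 2 Certificates and active sets

### 2.1 Safe screening

In $\ell_1$-regularized regression, a variable vanishes at the optimum if its entry in the dual certificate has modulus below one. A safe rule therefore discards a variable when
$$\text{estimated certificate}+\text{radius}<\text{threshold}\tag{3}$$
(El Ghaoui et al., 2010; Ndiaye et al., 2017). Sun and Bach (2020) apply such a rule to conditional gradient methods. Liang and Poon (2021) use a running average of past stochastic gradients as the estimate. They do not require it to be dual feasible, and instead add its excess over the threshold to an online duality gap.

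Our certificate is of the same kind. Consider $K$ *rounds* of $Q$ *steps* each. At step $t$ a method picks a variable $J_t\in[n]$ and meets a loss vector $\ell_t\in[-1,1]^n$. The basic example is
$$Z_j(k)=\frac1{2Q}\sum_{t\le kQ}\big(\ell_t(J_t)-\ell_t(j)\big).\tag{4}$$
In both applications the optimization error is controlled by $\frac2K\max_jZ_j(K)$. It thus suffices to keep every entry polylogarithmic and to take $K=\tilde O(1/\varepsilon)$. We must do this without storing $Z$.

### 2.2 Multiplicative weights on an active set

In round $k$ only the variables of a nonempty *active set* $\mathcal S_k$ are used. This set is chosen before the round, and $\mathcal S_0=\emptyset$. A variable of $\mathcal S_k\setminus\mathcal S_{k-1}$ *enters* in round $k$ and receives a counter $R_j=0$. Counters of variables outside $\mathcal S_k$ are deleted. One step consists of
$$\mathbb P(J_t=j\mid\text{past})\propto e^{\eta R_j},\qquad R_j\leftarrow R_j+\ell_t(J_t)-\ell_t(j)\qquad(j\in\mathcal S_k).\tag{5}$$
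This is a form of the sleeping experts method of Freund et al. (1997). Peng and Rubinstein (2023) also use experts that enter and leave a pool.

**Lemma 2.1.** *Let $\lambda\ge1$, $Q\ge9\lambda K$ and $\eta=\sqrt{\lambda/(4KQ)}$. Suppose that $\ell_t$ and $J_t$ are independent given the past. With probability at least $1-nK^2e^{-\lambda}$, every counter is at most $4Q/3$ at the end of every round.*

Hence the certificate of an active variable stays essentially below its value at entry. Screening has to notice when the certificate of an inactive variable becomes large.

## 3 Screening without a stored certificate

We proceed in three stages.

1. Section 3.1 lists what we require of a certificate.
2. Section 3.2 describes the test applied to one variable after one round.
3. Section 3.3 combines the tests and bounds the certificate, the memory and the work.

### 3.1 Implicit certificates

Let $K=2^\kappa\ge2$, and put
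$$H=\lceil\log_2n\rceil,\qquad\Delta=3\kappa+4 .$$
Fix an integer $\lambda\ge\max\{H+1,\Delta\}$. By *the past* we mean all random outcomes so far, whether stored or not. We consider a random array $Z=(Z_j(k))_{j\in[n],\,0\le k\le K}$ with the following properties.

- **(C.1)** $Z_j(0)=0$. The increment $z_j(k)=Z_j(k)-Z_j(k-1)$ lies in $[-1,1]$ and is determined by the past at the end of round $k$.
- **(C.2)** At any time after round $k$ one can *probe* $z_j(k)$. A probe returns a number in $[-1,1]$ whose mean, given the past, is $z_j(k)$. Simultaneous probes made by different tests may be dependent.
- **(C.3)** $Z$ belongs to a deterministic family of at most $2^D$ arrays.
- **(C.4)** With probability at least $1-2nK^2e^{-\lambda}$, we have $Z_j(k')\le Z_j(k)+1$ whenever $j$ enters in round $k+1$ and stays active through round $k'$.

Estimating $Z_j(k)$ to constant accuracy takes about $K^2$ probes. Doing this for all $j$ and $k$ would take $nK^3$ probes, and our aim is $\tilde O(nK^2)$.

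### 3.2 The screening test

**Random thresholds.** If all variables had the same threshold, many of them could reach it together and fill the memory. We therefore give a few variables low thresholds and most variables high ones. Let $r$ be the least even integer with $r\ge D+\lambda$. Draw $r$-wise independent levels $h(j)\in[H]$ and set
$$\tau_j=\Delta\,h(j),\qquad\text{where }\ \mathbb P(h(j)\le i)=2^{i-H}\quad(i\in[H]).$$
To construct them, evaluate a uniformly random polynomial of degree less than $\min\{r,n\}$ over $\mathbb F_{2^H}$ at $n$ distinct points. Read the values as integers $U_j\in[2^H]$, and put $h(j)=\max\{1,\lceil\log_2U_j\rceil\}$. Only the coefficients are stored.

**Algorithm 1: $\mathrm{Test}(j,k)$.**

1. Draw a fresh *quota* $q\in[K]$ with $\mathbb P(q\ge c)=\min\{1,\lambda/c\}$ for $c\in[K]$.
2. For $w=1,2,4,\dots,K$, perform *stage $w$*:
   - **(a) Radius check.** Make $2\lambda w^2$ probes of $z_j(k')$, each with a fresh uniform $k'\in[k]$. Let $\hat Z$ be $k$ times their average. If $\hat Z+K/w<\tau_j$, stop.
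   - **(b) History check.** Let $\mathcal W=\{k'\in[k]:k'>k-w\}$ and $\hat E(k)=0$. Going backwards through $\mathcal W$, obtain $\hat E(k'-1)$ by adding to $\hat E(k')$ the average of $2\lambda w$ probes of $z_j(k')$. Count the $k'\in\mathcal W$ with $\hat E(k')\le2$. If the count exceeds $q$, stop.
3. If no stage has stopped the test, *admit* $j$.

Stage $w$ makes at most $4\lambda w^2$ probes, and a test needs only a constant number of registers. We call the test *accurate* if all its estimates satisfy
$$|\hat Z-Z_j(k)|\le K/w,\qquad\big|\hat E(k')-\big(Z_j(k)-Z_j(k')\big)\big|\le1 .$$

**Lemma 3.1.** *With probability at least $1-4nK^2e^{-\lambda}$, all tests $\mathrm{Test}(j,k)$ with $j\in[n]$ and $k\in[K]$ are accurate.*

Check (a) is rule (3) with a shrinking radius. It cannot cheaply dismiss a variable that hovers just below its threshold, and check (b) handles that case. If the certificate has often been about this high before, then the variable has already had many chances of admission, and one more chance can be given with small probability. This comparison involves only recent increments, so it is much cheaper than evaluating the certificate. The law of the quota is the harmonic one familiar from reservoir sampling (Vitter, 1985).

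### 3.3 Screening procedure

**Algorithm 2: multiplicative weights with screening.**

1. Draw $h$ and set $\mathcal S_1=\{1\}$.
2. For $k=1,\dots,K$:
   - run the $Q$ steps (5) of round $k$ on $\mathcal S_k$;
   - launch $\mathrm{Test}(j,k)$ for $j=1,\dots,n$, in this order;
   - let $\mathcal S_{k+1}$ consist of variable $1$, all variables admitted so far, and all variables with an unfinished test.

Tests may be paused and resumed in later rounds, by any schedule that depends only on the past. Tests that are unfinished at the end are dropped. For the analysis we let them run to completion.

**Theorem 3.2 (Screening guarantee).** *Suppose that (C.1)–(C.4) hold for a run of Algorithm 2. With probability at least $1-16nK^2e^{-\lambda/2}$:*

*(i) $Z_j(k)<\tau_j+\Delta-2\le\lambda^2$ for all $j$ and $k$;*

*(ii) at most $32rH$ variables are ever admitted;*

*(iii) the tests make at most $108\lambda^4nK^2$ probes in total.*

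**Remark 3.3.** The variables of low level form a random sample of all variables. Once the sample is under control, few other variables can have a large certificate, because $Z$ has a short description. This argument for (ii) follows the constraint sampling of Clarkson (1995) and the Occam bound of Blumer et al. (1987).

## 4 Applications

Let $\nu=m+n$ for problem (1) and $\nu=2n$ for problem (2). We take
$$\lambda=\lceil C_0\ln(\nu/\varepsilon)\rceil,\qquad K=\text{the least power of two that is at least }8\lambda^2/\varepsilon .$$
Since $K\le16\lambda^2/\varepsilon$, a large enough absolute constant $C_0$ gives
$$\lambda\ge\max\{\lceil\log_2\nu\rceil+1,\ \Delta,\ 1+\ln(2K/\varepsilon)\},\qquad\delta:=16\nu K^2e^{-\lambda/2}\le\frac{\varepsilon}{8\nu}.\tag{6}$$

### 4.1 Matrix games

We use a random access machine with words of $O(\lambda)$ bits. Entries of $A$ are fixed-point numbers that fit in a word. This loses no generality, since rounding them to accuracy $\varepsilon/4$ changes the gap by at most $\varepsilon/2$.

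Each player runs its own copy of Algorithm 2 with $Q=9\lambda K$. At step $t$ the players independently draw a row $I_t$ and a column $J_t$, and this pair is stored. The column player has losses $A_{I_tj}$ and the row player has losses $-A_{iJ_t}$. Their certificates $Z$ and $Z'$ are given by (4).

To probe $z_j(k)$, pick a uniform step $t$ of round $k$ and return $\frac12(A_{I_tJ_t}-A_{I_tj})$. Rows are probed in the same way. Each test is completed before the next is launched. The output is the pair $(\bar\alpha,\bar\beta)$ of empirical distributions of the $I_t$ and the $J_t$.

**Theorem 4.1.** *An $\varepsilon$-solution of (1) can be computed, with probability at least $1-1/(m+n)$, in time $\tilde O((m+n)/\varepsilon^2)$ and space $\tilde O(1/\varepsilon^2)$, including the output.*

**Proposition 4.2.** *There are absolute constants $c,C>0$ such that the following holds when $\varepsilon\le c$ and $\min\{m,n\}\ge C\varepsilon^{-2}\ln(m+n)$.*

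*(i) An algorithm that finds an $\varepsilon$-solution of every game with probability at least $2/3$ must read at least $c(m+n)/(\varepsilon^2\ln^2(m+n))$ entries in the worst case.*

*(ii) For some game, every $\varepsilon$-solution has at least $c/\varepsilon^2$ nonzero entries.*

In this range, the time in Theorem 4.1 is optimal up to logarithms even with unlimited memory. The space is, up to logarithms, what is needed to list the answer.

### 4.2 One-pass stochastic optimization

The variables are now the vertices $a_1,\dots,a_{2n}$ of the $\ell_1$-ball. Put
$$M=\lceil L\rceil,\qquad b=\lceil9\lambda K/M\rceil,\qquad Q=Mb,\qquad T=KM .$$
Each round is divided into $M$ *batches* of $b$ steps, and the batches are numbered $s=1,\dots,T$. For $z\in[-1,1]$, let $\mathrm{rnd}(z)$ be a fresh random sign with mean $z$.

**Learning.** Start from $\beta_0=0$. Each step $t$ of batch $s$ reads a new sample $\xi$ and uses the losses
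$$\ell_t(j)=\mathrm{rnd}\big(\langle g(\beta_{s-1};\xi),a_j\rangle\big),$$
which are computed only for active $j$. One step $t$ of the batch is selected uniformly in advance, and we set $v_s=a_{J_t}$. After the batch we put
$$\beta_s=\frac1s(v_1+\dots+v_s).$$
This is a conditional gradient method whose vertex is chosen by an online learner, as in Abernethy and Wang (2017); see also Cutkosky (2019). The output is $\beta_T$.

**Certificate.** We store the vertices $v_s$ and the integers $u_k=\sum_{t\in\text{round }k}\ell_t(J_t)$. With $G_s=\nabla F(\beta_{s-1})$, define
$$z_j(k)=\frac12\Big(\frac{u_k}Q-\frac1M\sum_{s\in\text{round }k}\langle G_s,a_j\rangle\Big).\tag{7}$$
A probe picks a uniform batch $s$ of round $k$, takes a *new* sample $\xi$, and returns
$$\tfrac12\big(u_k/Q-\mathrm{rnd}(\langle g(\beta_{s-1};\xi),a_j\rangle)\big).$$
Old iterates are revisited, but old samples are not.

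**Scheduling.** At most $p$ tests are unfinished at any time. Before launching a test, and for as long as $p$ tests are unfinished, we read a sample and let each of those tests make one probe with it. The next round starts as soon as the last test of the current round has been launched. Every screening sample therefore serves exactly $p$ probes.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Assume (H.1) and (H.2) with $1\le L\le1/\varepsilon$, and let $B\ge C\lambda^5L/\varepsilon$. Then a one-pass method with $B$ bits and*
$$N\le C\lambda^9\Big(1+\frac nB\Big)\frac1{\varepsilon^2}$$
*samples achieves $\mathbb EF(\hat\beta)-\min_{\|\beta\|_1\le1}F(\beta)\le\varepsilon$.*

**Corollary 4.4.** *Let $F(\beta)=\mathbb Ef(x^\top\beta;y)$, for an arbitrary distribution on $[-1,1]^n\times[-1,1]$. Expected excess risk $\varepsilon$ is achieved in one pass with $\tilde O((1+n/B)/\varepsilon^2)$ samples in each of the following cases:*

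*(i) $f(z;y)=\frac14(z-y)^2$ or $f(z;y)=\ln(1+e^{-yz})$, and $B\ge C\lambda^5/\varepsilon$;*

*(ii) $f(\cdot\,;y)$ is convex and $1$-Lipschitz on $\mathbb R$ for every $y$, and $B\ge C\lambda^5/\varepsilon^2$.*

**Proposition 4.5.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le c$. Consider a one-pass method with $B$ bits and $N$ samples whose expected excess risk is at most $\varepsilon$ for every distribution as in Corollary 4.4.*

*(i) For either loss of Corollary 4.4(i) and $n\ge1/\varepsilon$, we have $B\ge c/\varepsilon$ and $N\ge cn/(B\varepsilon^2)$.*

*(ii) For the absolute loss $|z-y|$ and $n\ge1/\varepsilon^2$, we have $B\ge c/\varepsilon^2$ and $N\ge cn/(B\varepsilon^2)$.*

**Remark 4.6.** In Corollary 4.4 the method reads only those entries of $x$ whose indices it has in memory. For $B\le n$ it therefore reads $\tilde O(n/\varepsilon^2)$ attributes in total. For the LASSO this matches the attribute count of Hazan and Koren (2012), whose method keeps a weight for every variable.

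## 5 Conclusion

An online dual certificate can be used for screening even when it is too large to store. It suffices to sample its increments and to spend little effort on variables whose certificate has been equally high before. As a result, matrix games and convex learning over the $\ell_1$-ball can be solved at the optimal rate in about the space occupied by the answer. The results are theoretical, and we have not optimized the logarithmic factors. We do not know whether games can be solved in the same time with less working space when the answer is written to a write-only tape.

## A Appendix

### A.1 Preliminaries

**Lemma A.1 (Azuma–Hoeffding).** *Let $X_1,\dots,X_N$ be adapted random variables with values in $[-1,1]$. For $a>0$, the sum $\sum_i(X_i-\mathbb E[X_i\mid\text{past}])$ exceeds $a$ with probability at most $e^{-a^2/(2N)}$. The same holds for its negative.*

**Lemma A.2 (Bellare and Rompel, 1994).** *Let $r\ge4$ be even. Let $X$ be a sum of $r$-wise independent random variables with values in $[0,1]$, and let $\mu=\mathbb EX$. For $a>0$,*
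$$\mathbb P(|X-\mu|\ge a)\le8\Big(\frac{r\mu+r^2}{a^2}\Big)^{r/2}.$$

The next two standard facts are used only for the lower bounds.

**Lemma A.3.**

*(i) If $\zeta$ is uniform on $\{\pm1\}^s$ and $\sigma$ takes at most $2^B$ values, then $\mathbb E\|\mathbb E[\zeta\mid\sigma]\|_2^2\le3B/2$.*

*(ii) If the $X_j$ are independent and centred, with $|X_j|\le2$ and variance at least $1/2$, then $\mathbb E|\sum_jc_jX_j|\ge\|c\|_2/5$.*

*Proof.* (i) Pinsker's inequality gives $\mathbb E(\mathbb E[\zeta_j\mid\sigma])^2\le2I(\zeta_j;\sigma)$. Since the $\zeta_j$ are independent, $\sum_jI(\zeta_j;\sigma)\le I(\zeta;\sigma)\le B\ln2$.

(ii) Let $X=\sum_jc_jX_j$ and $v=\mathbb EX^2\ge\|c\|_2^2/2$. From $\mathbb EX_j^4\le8(\mathbb EX_j^2)^2$ we get $\mathbb EX^4\le11v^2$. Hölder's inequality gives $\mathbb E|X|\ge v^{3/2}/(\mathbb EX^4)^{1/2}\ge\|c\|_2/\sqrt{22}$. ∎

### A.2 Proofs for Section 2

*Proof of Lemma 2.1.* Let $\Phi=\sum_je^{\eta R_j}$, summed over the active variables. Condition on the past and on $\ell_t$. By (5), the sum $\sum_je^{\eta R_j}(\ell_t(J_t)-\ell_t(j))$ has mean zero. We have $\eta\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. So one step multiplies $\mathbb E\Phi$ by at most $1+4\eta^2$.

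A change of active set increases $\Phi$ by at most $n$. At the end of each round, therefore,
$$\mathbb E\Phi\le nKe^{4\eta^2KQ}=nKe^\lambda .$$
By Markov's inequality and a union bound, $\Phi\le e^{2\lambda}$ at the end of every round, with probability at least $1-nK^2e^{-\lambda}$. In that case $R_j\le2\lambda/\eta=4\sqrt{\lambda KQ}\le4Q/3$. ∎

### A.3 Proofs for Section 3

*Proof of Lemma 3.1.* In check (a), each of the $2\lambda w^2$ probes has conditional mean $Z_j(k)/k$. Since $k\le K$, an error larger than $K/w$ requires their centred sum to exceed $2\lambda w$ in modulus. In check (b), the error of $\hat E(k')$ is a centred sum of at most $2\lambda w^2$ probes, divided by $2\lambda w$.

By Lemma A.1, each estimate fails with probability at most $2e^{-\lambda}$. Stage $w$ has at most $w$ random estimates, so a test has fewer than $2K$. There are $nK$ tests. ∎

*Proof of Theorem 3.2.* Let $\mathcal E$ be the event that the conclusion of (C.4) holds and that all tests are accurate. Its complement has probability at most $6nK^2e^{-\lambda}$. The probabilities below are computed without conditioning on $\mathcal E$.

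Write $q_{jk}$ for the quota of $\mathrm{Test}(j,k)$, and define
$$C^+_{jk}=\#\{k'\in[k]:Z_j(k')\ge Z_j(k)-3\},$$
$$C^-_{jkw}=\#\{k'\in[k]:k'>k-w,\ Z_j(k')\ge Z_j(k)-1\}.$$
Both numbers lie in $[K]$ and are determined before $q_{jk}$ is drawn. In an accurate test, the count of stage $w$ lies between $C^-_{jkw}$ and $C^+_{jk}$.

**Claim (i).** Fix $j$. Call round $k$ *decisive* if $Z_j(k)\ge\tau_j$ and $q_{jk}\ge C^+_{jk}$. On $\mathcal E$, the test of a decisive round passes every check. Variable $j$ is then active in all later rounds, first because its test is unfinished and then because it is admitted.

Put $\rho_k=\mathbf 1\{Z_j(k)\ge\tau_j\}/C^+_{jk}$. Given the past just before the quota is drawn, round $k$ is decisive with probability $\min\{1,\lambda\rho_k\}$. Since $(1-\min\{1,x\})e^x\le1$ for $x\ge0$, the process
$$Y_k=\mathbf 1\{\text{no round }k'\le k\text{ is decisive}\}\,\exp\Big(\lambda\sum_{k'\le k}\rho_{k'}\Big)$$
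is a nonnegative supermartingale with $Y_0=1$.

Let $k^\star$ be the first round with $Z_j(k^\star)\ge\tau_j+3\kappa$, if there is one. We show that then
$$\sum_{k\le k^\star}\rho_k\ge\frac12.\tag{8}$$
For $0\le i\le\kappa$, let $c_i$ be the number of $k\in[k^\star]$ with $Z_j(k)\ge\tau_j+3i$. We have $c_\kappa\ge1$ and $c_0\le2^\kappa$, so $c_{i-1}\le2c_i$ for some $i\in[\kappa]$. Each of the $c_i$ rounds counted by $c_i$ has $C^+_{jk}\le c_{i-1}\le2c_i$. This proves (8).

By optional stopping and Markov's inequality, the probability that $k^\star$ exists and no round up to $k^\star$ is decisive is at most $e^{-\lambda/2}$. Exclude this event for every $j$, and work on $\mathcal E$.

If $k^\star$ does not exist, the claim for $j$ is immediate. Otherwise (C.1) gives $Z_j(k)<\tau_j+3\kappa+1$ for $0\le k\le k^\star$, which suffices if $k^\star=K$. If $k^\star<K$, then $j$ enters in some round $k_0+1\le k^\star+1$ and stays active to the end. By (C.4), for all $k>k_0$,
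$$Z_j(k)\le Z_j(k_0)+1<\tau_j+3\kappa+2=\tau_j+\Delta-2 .$$
Finally, $\tau_j+\Delta\le(H+1)\Delta\le\lambda^2$.

**Claim (ii).** Fix $V\subseteq[n]$ and $i\in[H]$. Call $(V,i)$ *bad* if no $j\in V$ has $h(j)<i$ and at least $32r$ elements of $V$ have $h(j)\le i$. Put $\mu=|V|2^{i-H}$.

- If $\mu\le16r$, Lemma A.2 with $a=16r$ bounds the probability of the second condition by $8(17/256)^{r/2}$.
- If $\mu>16r$, then $i\ge2$, because $\mu\le2^i$. The number of $j\in V$ with $h(j)\le i-1$ has mean $\mu/2>8r$. By Lemma A.2, it vanishes with probability at most $8(1/8+1/64)^{r/2}$.

In both cases $(V,i)$ is bad with probability at most $8(3/8)^r$.

For every array $\tilde Z$ in the family of (C.3), define the deterministic sets
$$V_i(\tilde Z)=\{j:\max_k\tilde Z_j(k)\ge i\Delta-2\}.$$
The probability that some pair $(V_i(\tilde Z),i)$ is bad is at most
$$8H2^D(3/8)^r\le8He^{-\lambda/2}.$$
Exclude this event. Since the union bound covers the whole family, it applies to the realized array $Z$, although $Z$ depends on $h$.

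By Claim (i), no variable with $h(j)\le i-1$ belongs to $V_i(Z)$. Hence fewer than $32r$ variables of level $i$ belong to it. An admitted variable has passed an accurate radius check with $w=K$, so $Z_j(k)\ge\tau_j-2$ for some $k$. It thus belongs to $V_{h(j)}(Z)$. Summing over the $H$ levels proves the claim.

**Claim (iii).** Let
$$\chi_{jkw}=\mathbf 1\{\tau_j-2K/w\le Z_j(k)<\tau_j+\Delta\}.$$
Suppose that $\mathcal E$ and Claim (i) hold. A test that passes stage $w$ then has $\chi_{jkw}=1$ and $q_{jk}\ge C^-_{jkw}$. The following stage makes at most $16\lambda w^2$ probes. So $\mathrm{Test}(j,k)$ makes at most
$$X_{jk}=4\lambda+\sum_{w<K}16\lambda w^2\,\chi_{jkw}\,\mathbf 1\{q_{jk}\ge C^-_{jkw}\}$$
probes, where $w$ runs over powers of two.

We bound $\sum_{j,k}X_{jk}$ without assuming any event. Given the past before the quota is drawn, the mean of $X_{jk}$ is at most
$$\bar X_{jk}=4\lambda+16\lambda^2\sum_{w<K}w^2\,\frac{\chi_{jkw}}{C^-_{jkw}} .$$

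Fix $j$ and $w$. Divide $[K]$ into $K/w$ blocks of $w$ consecutive rounds. Divide $[\tau_j-2K/w,\ \tau_j+\Delta)$ into $2K/w+\Delta$ intervals of length one. A *cell* is the set of rounds $k$ in one block for which $Z_j(k)$ lies in one given interval. The $i$-th round of a cell has $C^-_{jkw}\ge i$, and a cell has at most $w$ rounds. Therefore
$$\sum_k\frac{\chi_{jkw}}{C^-_{jkw}}\le\frac Kw\Big(\frac{2K}w+\Delta\Big)(1+\ln w).$$
We have $1+\ln w\le\kappa$ for $w\le K/2$, and $2\kappa\le\Delta\le\lambda$. Hence, on every sample path,
$$\sum_{j,k}\bar X_{jk}\le4\lambda nK+16\lambda^2\kappa n\sum_{w<K}(2K^2+\Delta Kw)\le36\lambda^4nK^2=:W .$$

Each $X_{jk}$ lies in $[0,x_0]$ with $x_0=6\lambda K^2$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $\exp((X_{jk}-2\bar X_{jk})/x_0)$ is at most one. Multiplying these factors in launch order and applying Markov's inequality gives
$$\mathbb P\Big(\sum_{j,k}X_{jk}>3W\Big)\le e^{-W/x_0}\le e^{-\lambda}.$$

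The excluded events have total probability at most
$$6nK^2e^{-\lambda}+ne^{-\lambda/2}+8He^{-\lambda/2}+e^{-\lambda}\le16nK^2e^{-\lambda/2}.\qquad∎$$

### A.4 Proofs for Section 4.1

*Proof of Theorem 4.1.* Conditions (C.1) and (C.2) hold by construction. For the fixed matrix $A$, both certificates are functions of the stored pairs $(I_t,J_t)$. So (C.3) holds with
$$D=KQ\log_2(mn)=\tilde O(1/\varepsilon^2).$$
If $j$ enters in round $k+1$ and stays active through round $k'$, its counter at the end of that round equals $2Q(Z_j(k')-Z_j(k))$. Hence Lemma 2.1 gives (C.4). The same holds for the row player.

By (6), the conclusions of Theorem 3.2 hold for both players with probability at least $1-\delta$. The terms $A_{I_tJ_t}$ cancel between the two certificates, so that
$$\mathrm{Gap}(\bar\alpha,\bar\beta)=\frac2K\Big(\max_iZ'_i(K)+\max_jZ_j(K)\Big)\le\frac{4\lambda^2}K\le\varepsilon .$$
We abort if the bound in Theorem 3.2(ii) or (iii) is about to be exceeded, so the following resource bounds always hold.

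**Space.** The stored pairs, the two polynomials and the admitted variables with their counters occupy $\tilde O(1/\varepsilon^2)$ words. The running test occupies $O(1)$ words.

**Time.** There are $KQ=\tilde O(1/\varepsilon^2)$ steps, each taking time $\tilde O(m+n)$. There are $\tilde O((m+n)/\varepsilon^2)$ probes, each taking time $\tilde O(1)$. Since tests are launched in order, the thresholds can be computed in groups of $\min\{r,n\}$ columns, and likewise for rows. Fast multipoint evaluation handles a group in time and space nearly linear in its size (von zur Gathen and Gerhard, 2013, Chapter 10). This takes time $\tilde O(m+n)$ per round and space $\tilde O(r)$.

**Precision.** The number of random draws is polynomial in $(m+n)/\varepsilon$. With $O(\lambda)$-bit arithmetic they can be implemented so that their total variation errors sum to at most $\delta$. The failure probability is then at most $2\delta\le1/(m+n)$. ∎

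*Proof of Proposition 4.2.* We hide a set of slightly biased columns, as Chen and de Wolf (2023) do for the LASSO. Replacing $A$ by $-A^\top$ if necessary, assume $n\ge m$. Put $\rho=8\varepsilon\le1/2$ and $s=\lceil4\varepsilon^{-2}\ln n\rceil$. For $C$ large, $n\ge17s$.

For $S\subseteq[n]$, let $\mathbb P_S$ make the entries of $A$ independent signs, with mean $-\rho$ in the columns of $S$ and mean zero elsewhere. Write $\tilde A=A-\mathbb E_SA$. For $|S|=s$ and $C$ large, the following hold together with probability at least $5/6$:

- (a) every row of $A$ has average at most $-\rho+\varepsilon$ over the columns of $S$;
- (b) every column of $\tilde A$ has average at least $-\varepsilon$;
- (c) $\frac1m\|\tilde A\beta\|_1\ge\frac15\|\beta\|_2-\varepsilon$ for every $\beta\in\Sigma_n$.

Statements (a) and (b) follow from Lemma A.1 and a union bound. For (c), symmetrization and contraction (Ledoux and Talagrand, 1991) give
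$$\mathbb E\sup_{\|\beta\|_1\le1}\frac1m\Big|\|\tilde A\beta\|_1-\mathbb E\|\tilde A\beta\|_1\Big|=O\big(\sqrt{\ln n/m}\big).$$
Markov's inequality and Lemma A.3(ii) then yield (c).

Assume (a)–(c), and let $(\alpha,\beta)$ be an $\varepsilon$-solution. By (a), the value of the game is at most $-\rho+\varepsilon$. Writing $\beta(S)=\sum_{j\in S}\beta_j$, we get for every row $i$
$$(\tilde A\beta)_i-\rho\beta(S)=(A\beta)_i\le-\rho+2\varepsilon .$$
Averaging over $i$ and using (b) gives $\beta(S)\ge5/8$. The entries of $\tilde A\beta$ are at most $2\varepsilon$ and have average at least $-\varepsilon$, so $\frac1m\|\tilde A\beta\|_1\le5\varepsilon$. By (c),
$$\|\beta\|_2^2\le a:=900\varepsilon^2 .$$
Thus $\beta$ has at least $1/a$ nonzero entries, which proves (ii).

For (i), put $\psi_j=\min\{\beta_j/a,1\}$. From $(x-a)_+\le x^2/(4a)$ we obtain $\sum_{j\in S}\psi_j\ge3/(8a)$. The output of the algorithm satisfies this with probability at least $1/2$.

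Let $S'$ be a uniform set of size $s-1$, and let $j$ be uniform outside $S'$. Under $\mathbb P_{S'\cup\{j\}}$, the mean of $\psi_j$ is at least $3/(16as)$. Under $\mathbb P_{S'}$, it is at most $1/(a(n-s))\le1/(16as)$. So the average total variation distance between the two laws of the run is at least $1/(8as)$.

Suppose that the algorithm reads at most $N$ entries. By the chain rule, the Kullback–Leibler divergence of its run under $\mathbb P_{S'}$ from its run under $\mathbb P_{S'\cup\{j\}}$ is at most $\rho^2$ times the expected number of entries read in column $j$ under $\mathbb P_{S'}$. These divergences sum over $j$ to at most $\rho^2N$. By the Pinsker and Jensen inequalities,
$$\frac1{8as}\le\sqrt{\frac{\rho^2N}n}.$$
Since $as=O(\ln n)$, statement (i) follows. ∎

### A.5 Proofs for Section 4.2

*Proof of Theorem 4.3.* We first analyse the method with no limit on admissions or samples.

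**Conditions (C.1)–(C.4).** Conditions (C.1) and (C.2) follow from (H.2) and (7). For the fixed function $F$, the array $Z$ is determined by $(v_s)_{s\le T}$ and $(u_k)_{k\le K}$. So (C.3) holds with
$$D=T\log_2(2n)+K\log_2(2Q+1)=O(T\lambda).$$
Suppose that $j$ enters in round $k+1$ and stays active through round $k'$. Let $s(t)$ be the batch of step $t$. At the end of round $k'$,
$$2Q\big(Z_j(k')-Z_j(k)\big)=R_j+\sum_{kQ<t\le k'Q}\big(\ell_t(j)-\langle G_{s(t)},a_j\rangle\big).$$
For the analysis, define $\ell_t(j)$ for inactive $j$ as well. For each fixed $(j,k,k')$, Lemma A.1 shows that the sum exceeds $\sqrt{2\lambda KQ}\le2Q/3$ with probability at most $e^{-\lambda}$. A union bound and Lemma 2.1 give (C.4), with $2n$ variables. The conclusions of Theorem 3.2 therefore hold with probability at least $1-\delta$.

**Excess risk.** Let $\beta^\star$ solve (2). Since $\beta_s-\beta_{s-1}=(v_s-\beta_{s-1})/s$, smoothness and then convexity give
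$$\begin{aligned}
sF(\beta_s)&\le sF(\beta_{s-1})+\langle G_s,v_s-\beta_{s-1}\rangle+2L/s\\
&\le(s-1)F(\beta_{s-1})+F(\beta^\star)+\langle G_s,v_s-\beta^\star\rangle+2L/s .
\end{aligned}$$
We sum over $s$ and use that $\beta^\star$ is a convex combination of the $a_j$. By (7),
$$F(\beta_T)-F(\beta^\star)\le\frac2K\max_jZ_j(K)+\Big(\frac1T\sum_s\langle G_s,v_s\rangle-\frac1{KQ}\sum_ku_k\Big)+\frac{2L(1+\ln T)}T .$$
The vector $G_s$ is determined before batch $s$, and the step that defines $v_s$ is selected independently of the draws in that batch. Hence
$$\mathbb E\langle G_s,v_s\rangle=\frac1b\sum_{t\in\text{batch }s}\mathbb E\,\ell_t(J_t).$$
Since $KQ=Tb$, the term in large parentheses has mean zero. We always have $Z_j(K)\le K$, and $LK\le T\le2K/\varepsilon$. Theorem 3.2(i) and (6) now give
$$\mathbb EF(\beta_T)-F(\beta^\star)\le\frac{2\lambda^2}K+2\delta+\frac{2\lambda}K\le\frac\varepsilon2+2\delta .$$

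We now let the method abort and output $0$ if the bound in Theorem 3.2(ii) or (iii) is about to be exceeded. This happens with probability at most $\delta$, and $F(0)-F(\beta^\star)\le1$ by (H.2). The expected excess risk is thus at most $\varepsilon/2+3\delta\le\varepsilon$.

**Memory.** The record $(v_s),(u_k)$ takes $O(T\lambda)$ bits, and the polynomial takes $O(T\lambda^2)$ bits. There are at most $32rH=O(T\lambda^2)$ admitted variables, and at most $p+1$ other active variables. All counters are integers of $O(\lambda)$ bits. Probes are integer multiples of $1/(2Q)$, so an unfinished test is stored exactly in $O(\lambda)$ bits. The total is
$$O(T\lambda^3+p\lambda)=O(\lambda^5L/\varepsilon+p\lambda).$$
For $C$ large, this is at most $B$ with a choice $p=\Theta(B/\lambda)$.

**Samples.** Learning uses $KQ\le9\lambda K^2+KM=O(\lambda^5/\varepsilon^2)$ samples. Every screening sample serves $p$ probes, so screening uses at most
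$$\frac{216\lambda^4nK^2}p=O\Big(\frac{\lambda^9n}{B\varepsilon^2}\Big)$$
samples. ∎

*Proof of Corollary 4.4.* For (i), take $g(\beta;x,y)=f'(x^\top\beta;y)\,x$. Both losses satisfy $|f'|\le1$ and $0\le f''\le1$ on $[-1,1]$, so (H.1) and (H.2) hold with $L=1$.

For (ii), replace $f$ by its Moreau envelope
$$f_\varepsilon(z;y)=\min_{z'}\Big\{f(z';y)+\frac{(z-z')^2}{2\varepsilon}\Big\}.$$
It is convex and $1$-Lipschitz, its derivative is $(1/\varepsilon)$-Lipschitz, and $f_\varepsilon\le f\le f_\varepsilon+\varepsilon/2$. Apply Theorem 4.3 with $L=1/\varepsilon$ and accuracy $\varepsilon/2$, enlarging $C$. ∎

*Proof of Proposition 4.5.* The sample bounds follow the information-theoretic approach of Shamir (2014) and Steinhardt and Duchi (2015).

For $\|\theta\|_1\le1/2$, let $\Lambda_\theta$ have density $1+y\,\theta^\top x$ with respect to the uniform law on $\{\pm1\}^n\times\{\pm1\}$. Let $\mathbb P_\theta$ be the resulting law of $(\sigma_0,\dots,\sigma_N)$.

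Fix a time and a current state. Under $\Lambda_0$, let $\pi$ be the law of the next state $\sigma$, and let $\mu(\sigma)=\mathbb E[yx\mid\sigma]\in[-1,1]^n$. Under $\Lambda_\theta$, the next state has law $\pi(\sigma)(1+\theta^\top\mu(\sigma))$. Suppose that $\|\theta\|_1+\rho\le1/2$. The $\chi^2$-divergence of this law from the one for $\theta+\rho e_j$ is then at most $2\rho^2\,\mathbb E_\pi\mu_j^2$. By Lemma A.3(i) and the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+\rho e_j})\le3NB\rho^2 .$$
By Pinsker's inequality, every set $\mathcal J$ of at least $n/2$ indices satisfies
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\rho e_j})\le\sqrt{\frac{3NB\rho^2}n}.\tag{9}$$

**Claim (i).** For $y=\pm1$, both losses equal $\varphi(z)-yz/2$ up to a constant. Here $\varphi(z)=z^2/4$ or $\varphi(z)=\ln\cosh(z/2)$, and $z^2/10\le\varphi(z)\le z^2/4$ on $[-1,1]$.

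Put $s=\lfloor1/(32\varepsilon)\rfloor$ and $\rho=1/(2s)$. Let $\theta$ have $s$ nonzero entries, each equal to $\pm\rho$. Comparing $\hat\beta$ with the feasible point $\theta$ gives
$$\mathbb E_\theta\Big[\frac{\theta^\top\hat\beta}2-\frac{\|\hat\beta\|_2^2}{10}\Big]\ge\frac{\|\theta\|_2^2}4-\varepsilon\ge\frac1{32s}.\tag{10}$$

For the memory bound, take $\theta=\rho\zeta$, where $\zeta$ has uniform signs on the first $s$ coordinates and vanishes elsewhere. Put $\bar\zeta=\mathbb E[\zeta\mid\sigma_N]$. Given $\sigma_N$, the bracket in (10) has mean at most $\frac58\rho^2\|\bar\zeta\|_2^2$, by completing the square. Lemma A.3(i) then gives $B\ge s/8$.

For the sample bound, take $\theta=\rho\mathbf 1_S$ with $|S|=s$, and put $\psi_j=\min\{s|\hat\beta_j|,1\}$. For all real $u$ we have $u/4-u^2/10\le\frac14\min\{|u|,1\}$. Taking $u=s\hat\beta_j$ in (10) gives
$$\frac1s\sum_{j\in S}\mathbb E_\theta\psi_j\ge\frac18 .$$
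Let $S'$ be a uniform set of size $s-1$, and let $j$ be uniform outside $S'$. Under $\theta=\rho\mathbf 1_{S'\cup\{j\}}$, the mean of $\psi_j$ is at least $1/8$. Under $\theta=\rho\mathbf 1_{S'}$, it is at most $s/(n-s)\le1/16$. By (9), $3NB\rho^2/n\ge1/256$, which is the required bound.

**Claim (ii).** Under $\Lambda_\theta$, the absolute loss has risk $1-\theta^\top\beta$ on the ball. With $\rho=2\varepsilon$, the guarantee forces $\mathbb E_{\rho e_j}|\hat\beta_j|\ge1/2$ for every $j$. The average of $\mathbb E_0|\hat\beta_j|$ over $j$ is at most $1/n\le1/4$. So (9) gives $N\ge cn/(B\varepsilon^2)$.

For the memory bound, put $s=\lfloor1/(100\varepsilon^2)\rfloor$. Let $x$ be uniform on $\{\pm1\}^n$ and $y=\zeta^\top x/s$, with $\zeta$ and $\bar\zeta$ defined as above. The optimal risk is zero. By Lemma A.3(ii) and the Cauchy–Schwarz inequality,
$$F(\hat\beta)\ge\frac1{5\sqrt s}\sum_{j\le s}\Big|\hat\beta_j-\frac{\zeta_j}s\Big| .$$
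Given $\sigma_N$, the $j$-th term of the sum has mean at least $(1-|\bar\zeta_j|)/s$. By Lemma A.3(i),
$$\frac12\ge5\varepsilon\sqrt s\ge1-\sqrt{\frac{3B}{2s}},$$
so that $B\ge s/6$. ∎
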